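# A Coupling Proof of Asymptotic Normality for Misspecified Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit chooses its actions from its own past, so the data it collects are dependent. Guo and Xu (2026) showed that inverse-probability-weighted Z-estimators are nevertheless asymptotically normal, with no outcome model, when the rescaled inverse propensities converge in $L_1$. Their proof combines a bracketing argument, a second-order Taylor expansion and a martingale central limit theorem.

We give a short proof of the full theorem that uses none of these. It rests on one identity: when two designs are maximally coupled, the squared $L_2$ distance between their weights equals the $L_1$ distance between their inverse propensities. The stability hypothesis therefore lets us replace the bandit by an experiment with independent rounds, to which the classical central limit theorem applies. The same argument covers one action or several jointly.

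## 1 Introduction

Contextual bandits allow an experiment to learn while it runs. This is useful in digital health, education and online services, but it complicates the analysis afterwards. Each assignment depends on earlier outcomes, some actions become rare, and the reward model used by the algorithm may be wrong.

Guo and Xu [1] address these difficulties with the inverse-probability-weighted Z-estimator (IPW-Z). Their main theorem [1, Theorem 3.2] gives its existence and asymptotic normality under a stability condition called scaled inverse-propensity convergence. The proof uses four lemmas: consistency by bracketing, a law of large numbers for the Jacobian, a bound on second derivatives, and normality of the score by Dvoretzky's martingale central limit theorem [2]. A Taylor expansion joins them. A second application of [2] gives joint normality across actions.

In this work, we **prove the same theorem by comparing the bandit with non-adaptive experiments**. The idea is visible in a single round. If $U$ is uniform on $[0,1]$ and $p,q\in(0,1]$, then

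$$
\mathbb E\left(\frac{1_{\{U\le p\}}}{p}-\frac{1_{\{U\le q\}}}{q}\right)^2=\left|\frac1p-\frac1q\right|. \tag{1}
$$

The stability condition controls the right side. The left side is the cost of exchanging one design for another.

### 1.1 Our Contributions

- **One identity handles the adaptivity.** Comparison with the design that always plays a given action yields the law of large numbers. Comparison with an averaged version of the policy yields the central limit theorem. No limit theorem for dependent variables is used.
- **One law of large numbers handles the nonlinearity.** We apply it to the secant slope of the score. The resulting exact linearization gives the rate, the limit law and existence, with no preliminary consistency proof and no second derivatives.
- **The full statement is retained.** We prove the single-action and joint theorems [1, Theorems 3.2, 3.3 and B.5] together, under their original hypotheses. Decaying exploration, action-specific rates and singular limiting covariances are all allowed.

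### 1.2 Related work

The theorem, the estimator and the stability condition are due to Guo and Xu [1], and theirs is the only proof we know. It follows the pattern used by Zhang, Janson and Murphy [3] for correctly specified models. Leiner, Dunn and Ramdas [4] and Leiner et al. [5] allow misspecification and unstable policies. They analyze different estimators by martingale methods, with weights that are bounded or $O(T^{1/3})$, and their results do not contain the theorem considered here.

The closest precedent for our comparison is Li and Owen [6], who build on Hahn, Hirano and Karlan [7]. They represent assignments through uniform variables and show that their estimator is asymptotically equivalent to an oracle estimator in a limiting non-adaptive experiment. Their setting has finitely many batches, linear scores with estimated nuisance functions, and propensities converging at a prescribed rate. Our observation is that (1) matches the hypothesis of [1] exactly, so the comparison works for fully sequential designs with vanishing propensities.

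The individual tools are classical. Maximal coupling is treated in [8]. Formula (1) is the increment variance of the reverse martingale $p\mapsto 1_{\{U\le p\}}/p$, familiar from the uniform empirical process [9]. Proving a uniform law of large numbers by approximation with simple functions goes back to Mourier [10]. Linearization by an integrated derivative appears in [11], and deriving a rate from a linear lower bound on the population equation appears in [12]. From [1] we keep the use of a Newton step to prove existence, and the averaging and fourth-moment estimates, which we apply to independent summands.

**Section layout.** Section 2 fixes the model. Section 3 derives the comparison identity and states the theorem. Appendix A deduces the theorem from two lemmas, which are proved in Appendix B. Appendix C states the classical central limit theorem. Appendix D gives two by-products that the main proof does not need.

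## 2 Problem Setup

Let $\mathcal A=\{1,\dots,K\}$, and let $\mathcal H_{t-1}$ be the record of the rounds before $t$. Round $t$ has three parts.

- **Context:** A vector $\xi_t=(X_t,Y_t(1),\dots,Y_t(K))$ is drawn from a fixed law $\mathcal P$, independently of $\mathcal H_{t-1}$. The agent sees $X_t$.
- **Action selection:** The agent draws $A_t$ with probabilities $\pi_t(a):=\pi_t(a\mid X_t,\mathcal H_{t-1})$.
- **Outcome:** The agent sees $Y_t=Y_t(A_t)$.

The dataset is $\mathcal D=\{X_t,\pi_t(A_t),A_t,Y_t\}_{t\le T}$. We number the assumptions as in [1].

**Assumption 1** (Unconfoundedness). Given $(\mathcal H_{t-1},X_t)$, the action $A_t$ is independent of $(Y_t(a))_{a\in\mathcal A}$.

Under this assumption, $\mathcal P$ and the policy determine the law of each round given $\mathcal H_{t-1}$, and hence the law of $\mathcal D$.

We write $Pf=\mathbb Ef(\xi)$ for $\xi=(X,Y(1),\dots,Y(K))\sim\mathcal P$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

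### 2.1 Inference Targets

Each action has a known score $g_a(\xi;\theta)=g_a(X,Y(a);\theta)\in\mathbb R^d$, with $\theta\in\mathbb R^d$. The target $\theta_a^*$ is a zero of

$$G_a(\theta):=Pg_a(\cdot\,;\theta).$$

We abbreviate $g_a^*=g_a(\cdot\,;\theta_a^*)$. Define

$$
W_{a,t}=\frac{1_{\{A_t=a\}}}{\pi_t(a)},\qquad P_{a,T}f=\frac1T\sum_{t=1}^TW_{a,t}f(\xi_t),\qquad G_{a,T}(\theta)=P_{a,T}\,g_a(\cdot\,;\theta).
$$

When $f$ depends only on $(X,Y(a))$, the average $P_{a,T}f$ is a function of $\mathcal D$. An IPW-Z estimator is an approximate zero of $G_{a,T}$.

### 2.2 Challenge

The weights $W_{a,t}$ are dependent across rounds and may grow with $t$. Moreover, the theorem concerns every approximate zero in a fixed ball, so a local analysis near $\theta_a^*$ is not enough.

## 3 Statistical Inference Guarantees

Throughout, $\mathcal A_0\subseteq\mathcal A$ is a nonempty set of actions of interest, with $\pi_t(a)>0$ almost surely for $a\in\mathcal A_0$.

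**The distance between two designs.** A *non-adaptive design* gives each $a\in\mathcal A_0$ a probability $q_t(a)=q_t(a\mid X_t)>0$ that depends only on $t$ and $X_t$. These probabilities sum to at most one, and any remaining mass goes to a dummy action $0$.

We run such a design alongside the bandit and call its actions $\bar A_t$. Let $\mathcal F_{t-1}=\sigma(\xi_s,A_s,\bar A_s:s<t)$. Draw $\xi_t\sim\mathcal P$ independently of $\mathcal F_{t-1}$. Given $(\mathcal F_{t-1},\xi_t)$, draw $(A_t,\bar A_t)$ from the maximal coupling of $\pi_t$ and $q_t$. This coupling puts mass $\min\{\pi_t(a),q_t(a)\}$ on each pair $(a,a)$, and spreads the rest as the normalized product of the two leftover measures, whose supports are disjoint.

The construction preserves the law of $\mathcal D$, so we may use it to prove any statement about that law. Also, the conditional law of $(\xi_t,\bar A_t)$ given $\mathcal F_{t-1}$ is nonrandom, so *the pairs $(\xi_t,\bar A_t)$ are independent across rounds*.

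For $a\in\mathcal A_0$, put $\bar W_{a,t}=1_{\{\bar A_t=a\}}/q_t(a)$. Given $(\mathcal F_{t-1},\xi_t)$, both $W_{a,t}$ and $\bar W_{a,t}$ have mean one. Their difference therefore has mean zero, and its second moment is

$$
\frac1{\pi_t(a)}+\frac1{q_t(a)}-\frac{2\min\{\pi_t(a),q_t(a)\}}{\pi_t(a)q_t(a)}=\left|\frac1{\pi_t(a)}-\frac1{q_t(a)}\right|.
$$

The zero conditional mean makes the terms $(W_{a,t}-\bar W_{a,t})f(\xi_t)$ orthogonal. Hence, for any vector-valued $f$ for which the right side is finite,

$$
\mathbb E\left|\sum_{t=1}^T(W_{a,t}-\bar W_{a,t})f(\xi_t)\right|^2=\sum_{t=1}^T\mathbb E\left[\left|\frac1{\pi_t(a)}-\frac1{q_t(a)}\right|\,|f(\xi_t)|^2\right]. \tag{2}
$$

**Stability of inverse propensities.** The following condition from [1] will make the right side of (2) small.

**Definition 3.1** (Scaled inverse-propensity convergence). The policy has this property at $a$, with deterministic rates $r_{a,t}>0$ and integrable limit $\rho(a,\cdot)$, if

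$$
\delta_{a,t}:=\mathbb E\left|\frac{r_{a,t}}{\pi_t(a)}-\rho(a,X_t)\right|\longrightarrow0 .
$$

**Main results.** Let $\Theta=\{\theta:|\theta|\le R_\theta\}$ for a constant $R_\theta$. The remaining hypotheses of [1], for an action $a$, are as follows.

**Assumption 2** (Well-separated solution). For each $\epsilon>0$, $\inf_{|\theta-\theta_a^*|>\epsilon}|G_a(\theta)|>0$.

**Assumption 3** (Bounded moments).

- (i) $\|\mathbb E[g_a^*g_a^{*\top}\mid X]\|\le M_2$ almost surely, for a constant $M_2$.
- (ii) $|\theta_a^*|<R_\theta$ and $\sup_{\theta\in\Theta}P|g_a(\cdot\,;\theta)|^2<\infty$.
- (iii) $P|g_a^*|^4<\infty$.

**Assumption 4** (Smoothness).

- (i) The score is twice differentiable in $\theta$, and $J_a:=P\nabla g_a(\cdot\,;\theta_a^*)$ is invertible.
- (ii) On $\Theta$, $\|\nabla g_a\|$ is bounded by a function $\phi(X,Y(a))$ with $\mathbb E[\phi^2\mid X]\le M_2'$ almost surely, for a constant $M_2'$.
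- (iii) On a neighborhood of $\theta_a^*$, the second derivatives of $g_a$ have an integrable envelope.

**Assumption 5** (Minimum sampling probability). Almost surely $\pi_t(a)\ge\pi_{\min,t}$, for deterministic numbers $\pi_{\min,t}>0$.

**Theorem 3.2** (Guo and Xu [1]). *Let Assumption 1 hold. For each $a\in\mathcal A_0$, let Assumptions 2–5 and the convergence in Definition 3.1 hold. Put $S_{a,T}=(\sum_{t\le T}1/r_{a,t})^{1/2}$ and $b_{a,T}=T/S_{a,T}$, and suppose that*

- *(i) $S_{a,T}\to\infty$ and $b_{a,T}\to\infty$;*
- *(ii) $T^{-2}\sum_{t\le T}\pi_{\min,t}^{-1}\to0$ and $S_{a,T}^{-4}\sum_{t\le T}\pi_{\min,t}^{-3}\to0$.*

*Then there are estimators $\hat\theta_a^{(T)}\in\Theta$, $a\in\mathcal A_0$, with*

$$G_{a,T}(\hat\theta_a^{(T)})=o_p(1/b_{a,T}). \tag{3}$$

*All $\Theta$-valued estimators with this property satisfy*

$$
\Big(b_{a,T}(\hat\theta_a^{(T)}-\theta_a^*)\Big)_{a\in\mathcal A_0}\xrightarrow{d}\mathcal N\Big(0,\ \operatorname{diag}\big(J_a^{-1}\bar I_aJ_a^{-\top}\big)_{a\in\mathcal A_0}\Big),
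$$

*where $\bar I_a=\mathbb E[\rho(a,X)\,g_a^*g_a^{*\top}]$.*

The choice $\mathcal A_0=\{a\}$ is [1, Theorem 3.2]. The choice $\mathcal A_0=\mathcal A$ gives [1, Theorems 3.3 and B.5]. The proof is in Appendix A.

**Remark 1.** The proof needs only one continuous derivative of the score, and only $P\phi<\infty$ for its envelope. It does not use Assumption 4(iii) or the moment bound in Assumption 3(ii).

## Appendix A. Proof of the Main Theorem

We use two lemmas, both under the hypotheses of Theorem 3.2. Each comes from one application of (2).

**Lemma A.1.** *Let $a\in\mathcal A_0$. Let $F(\xi;\theta)$ be matrix-valued, measurable as a function of $(X,Y(a))$ and continuous in $\theta\in\Theta$, with $P\sup_\Theta\|F\|<\infty$. Then*

$$\mathbb E\sup_{\theta\in\Theta}\|P_{a,T}F(\cdot\,;\theta)-PF(\cdot\,;\theta)\|\to0 .$$

**Lemma A.2.** *The vector $\big(b_{a,T}G_{a,T}(\theta_a^*)\big)_{a\in\mathcal A_0}$ converges in law to $\mathcal N\big(0,\operatorname{diag}(\bar I_a)_{a\in\mathcal A_0}\big)$.*

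*Proof of Theorem 3.2.* Fix $a\in\mathcal A_0$ and drop it from the notation. The secant slope

$$h(\xi;\theta)=\int_0^1\nabla g\big(\xi;\theta^*+s(\theta-\theta^*)\big)\,ds$$

is continuous on $\Theta$ and bounded by $\phi$. Put $H_T(\theta)=P_Th(\cdot\,;\theta)$ and $H(\theta)=Ph(\cdot\,;\theta)$. By the fundamental theorem of calculus, for $\theta\in\Theta$,

$$
G_T(\theta)=G_T(\theta^*)+H_T(\theta)(\theta-\theta^*),\qquad G(\theta)=H(\theta)(\theta-\theta^*). \tag{4}
$$

The function $H$ is continuous by dominated convergence, and $H(\theta^*)=J$. Lemma A.1 gives $\eta_T:=\sup_\Theta\|H_T-H\|=o_p(1)$. Lemma A.2 gives $G_T(\theta^*)=O_p(1/b_T)$.

Let $\theta_T\in\Theta$ be any random sequence with $\theta_T-\theta^*=O_p(1/b_T)$. Since $b_T\to\infty$, we have $H_T(\theta_T)\xrightarrow{p}J$, so (4) becomes

$$
G_T(\theta_T)=G_T(\theta^*)+J(\theta_T-\theta^*)+o_p(1/b_T). \tag{5}
$$

**Existence.** The point $\theta^*-J^{-1}G_T(\theta^*)$ lies in $\Theta$ with probability tending to one, because $|\theta^*|<R_\theta$. Take $\theta_T$ to be this point when it does, and $\theta^*$ otherwise. Then (5) gives $\min_\Theta|G_T|\le|G_T(\theta_T)|=o_p(1/b_T)$.

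Let $\hat\theta^{(T)}$ be the first point of a fixed dense sequence in $\Theta$ at which $|G_T|$ is within $1/T$ of its minimum. This is a measurable function of $\mathcal D$. It satisfies (3) because $b_T/T=1/S_T\to0$.

**Normality.** There is a constant $c>0$ with $|G(\theta)|\ge c|\theta-\theta^*|$ on all of $\Theta$. Near $\theta^*$ this follows from (4), since $H$ is continuous and $J$ is invertible. Elsewhere it follows from Assumption 2, since $\Theta$ is bounded. By (4), any $\hat\theta^{(T)}\in\Theta$ satisfying (3) therefore obeys

$$
(c-\eta_T)\,|\hat\theta^{(T)}-\theta^*|\le|G_T(\hat\theta^{(T)})-G_T(\theta^*)|=O_p(1/b_T).
$$

Thus (5) applies to $\hat\theta^{(T)}$ and gives

$$
b_T(\hat\theta^{(T)}-\theta^*)=-J^{-1}\,b_TG_T(\theta^*)+o_p(1).
$$

Stack these relations over $a\in\mathcal A_0$. Lemma A.2 and Slutsky's theorem complete the proof. $\square$

## Appendix B. Proofs of Auxiliary Lemmas

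### B.1 Proof of Lemma A.1

First let $f$ be an indicator function. Apply (2) to the single action $a$ and the design that always plays it, so that $q_t(a)=\bar W_{a,t}=1$. By Condition (ii),

$$
\mathbb E\Big|P_{a,T}f-\frac1T\sum_{t\le T}f(\xi_t)\Big|^2\le\frac1{T^2}\sum_{t\le T}\mathbb E\frac1{\pi_t(a)}\longrightarrow0. \tag{6}
$$

The i.i.d. average has variance at most $1/T$, so $\mathbb E|P_{a,T}f-Pf|\to0$.

Next, the continuous matrix-valued functions on $\Theta$ form a separable space under the supremum norm $\|\cdot\|_\infty$. Take a dense sequence $v_1=0,v_2,\dots$, and let $F_n(\xi;\cdot)$ be the first of $v_1,\dots,v_n$ nearest to $F(\xi;\cdot)$. Then $F_n=\sum_{j\le n}f_jv_j$ for measurable indicators $f_j$. Moreover, $\|F-F_n\|_\infty$ is at most $\|F\|_\infty$ and tends to zero pointwise. Since the weights are nonnegative with conditional mean one,

$$
\mathbb E\|P_{a,T}F-PF\|_\infty\le\sum_{j\le n}\|v_j\|_\infty\,\mathbb E|P_{a,T}f_j-Pf_j|+2P\|F-F_n\|_\infty .
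$$

Let $T\to\infty$, and then let $n\to\infty$ using dominated convergence. $\square$

### B.2 Proof of Lemma A.2

**Choice of design.** For $a\in\mathcal A_0$, average the history out of the inverse propensity:

$$\frac1{q_t(a)}:=\mathbb E\left[\frac1{\pi_t(a)}\,\Big|\,X_t\right].$$

Assumption 5 and Jensen's inequality give $\pi_{\min,t}\le q_t(a)\le\mathbb E[\pi_t(a)\mid X_t]$. Hence the $q_t(a)$ sum to at most one and form a non-adaptive design. Conditional expectation contracts $L_1$, so

$$
\mathbb E\left|\frac1{q_t(a)}-\frac{\rho(a,X_t)}{r_{a,t}}\right|\le\mathbb E\left|\frac1{\pi_t(a)}-\frac{\rho(a,X_t)}{r_{a,t}}\right|=\frac{\delta_{a,t}}{r_{a,t}}. \tag{7}
$$

Put $\Delta_{a,T}=S_{a,T}^{-2}\sum_{t\le T}\delta_{a,t}/r_{a,t}$. This is a weighted average of the finite numbers $\delta_{a,t}\to0$, with total weight $S_{a,T}^2\to\infty$. Therefore $\Delta_{a,T}\to0$.

**Exchange of designs.** Since $\xi_t$ is independent of $\mathcal H_{t-1}$, Assumption 3(i) gives $\mathbb E[|g_a^*(\xi_t)|^2\mid X_t,\mathcal H_{t-1}]\le M:=dM_2$. Also $b_{a,T}G_{a,T}(\theta_a^*)=S_{a,T}^{-1}\sum_{t\le T}W_{a,t}g_a^*(\xi_t)$. Set $Z_{a,t}=\bar W_{a,t}\,g_a^*(\xi_t)/S_{a,T}$, suppressing its dependence on $T$. By (2), (7) and the triangle inequality,

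$$
\mathbb E\Big|b_{a,T}G_{a,T}(\theta_a^*)-\sum_{t\le T}Z_{a,t}\Big|^2\le2M\Delta_{a,T}\longrightarrow0. \tag{8}
$$

**The independent sum.** The vectors $Z_t=(Z_{a,t})_{a\in\mathcal A_0}$, $t\le T$, are independent and centered. Each has at most one nonzero block, so their covariance matrices are block diagonal. Using $\mathbb E[\bar W_{a,t}^k\mid\xi_t]=q_t(a)^{1-k}$ with $k=2$, and then (7),

$$
\Big\|\sum_{t\le T}\operatorname{Cov}Z_{a,t}-\bar I_a\Big\|
=\frac1{S_{a,T}^2}\left\|\sum_{t\le T}\mathbb E\left[\Big(\frac1{q_t(a)}-\frac{\rho(a,X_t)}{r_{a,t}}\Big)g_a^*(\xi_t)g_a^*(\xi_t)^\top\right]\right\|\le M\Delta_{a,T}\to0. \tag{9}
$$

With $k=4$ and Condition (ii),

$$
\sum_{t\le T}\mathbb E|Z_t|^4\le\sum_{a\in\mathcal A_0}\frac{P|g_a^*|^4}{S_{a,T}^4}\sum_{t\le T}\pi_{\min,t}^{-3}\longrightarrow0. \tag{10}
$$

By Theorem C.1, $\sum_{t\le T}Z_t\xrightarrow{d}\mathcal N(0,\operatorname{diag}(\bar I_a)_{a\in\mathcal A_0})$. Together with (8), this proves the lemma. $\square$

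## Appendix C. Additional Technical Lemmas

**Theorem C.1** (Lindeberg–Feller [13, Proposition 2.27]). *For each $T$, let $Z_{T,1},\dots,Z_{T,T}$ be independent, centered, square-integrable vectors of a fixed dimension. Suppose that $\sum_t\operatorname{Cov}Z_{T,t}\to\Sigma$, and that $\sum_t\mathbb E[|Z_{T,t}|^21_{\{|Z_{T,t}|>\epsilon\}}]\to0$ for every $\epsilon>0$. Then $\sum_tZ_{T,t}\xrightarrow{d}\mathcal N(0,\Sigma)$.*

The matrix $\Sigma$ may be singular. The second sum is at most $\epsilon^{-2}\sum_t\mathbb E|Z_{T,t}|^4$, so (10) suffices.

## Appendix D. Additional Results

### D.1 Variance Estimation

The estimates above also give consistency of the sandwich estimator [1, Proposition 3.4]. We fix $a\in\mathcal A_0$ and drop it from the notation.

**Proposition D.1.** *Under the hypotheses of Theorem 3.2, let $\hat\theta\in\Theta$ satisfy (3). Put*

$$\hat J=P_T\nabla g(\cdot\,;\hat\theta),\qquad\hat I=S_T^{-2}\sum_{t\le T}W_t^2\,g(\xi_t;\hat\theta)g(\xi_t;\hat\theta)^\top.$$

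*Then $\hat J^{-1}\hat I\hat J^{-\top}\xrightarrow{p}J^{-1}\bar IJ^{-\top}$.*

*Proof.* Since $\hat\theta\xrightarrow{p}\theta^*$ and $P\nabla g$ is continuous, Lemma A.1 with $F=\nabla g$ gives $\hat J\xrightarrow{p}J$.

Let $\bar V$, $V$ and $\hat V$ be the $d\times T$ matrices whose columns are $\bar W_tg^*(\xi_t)/S_T$, $W_tg^*(\xi_t)/S_T$ and $W_tg(\xi_t;\hat\theta)/S_T$, respectively. Then $\hat I=\hat V\hat V^\top$. By independence, (9), (10) and Chebyshev's inequality, $\bar V\bar V^\top\xrightarrow{p}\bar I$. In particular, the Frobenius norm $\|\bar V\|_F$ is $O_p(1)$.

By orthogonality, $\mathbb E\|V-\bar V\|_F^2$ equals the left side of (8). Hence $VV^\top\xrightarrow{p}\bar I$. Finally,

$$\|\hat V-V\|_F^2\le|\hat\theta-\theta^*|^2\cdot S_T^{-2}\sum_{t\le T}W_t^2\phi(X_t,Y_t(a))^2.$$

The second factor has mean at most $M_2'(P|\rho|+\Delta_T)$ by (7). So $\|\hat V-V\|_F=o_p(1)$ and $\hat I\xrightarrow{p}\bar I$. $\square$

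### D.2 Removing the Minimum Sampling Probability

**Proposition D.2.** *Theorem 3.2 remains true if Assumption 3(iii), Assumption 5 and Condition (ii) are replaced by the following: for each $a\in\mathcal A_0$, $\mathbb E[1/\pi_t(a)]<\infty$ for all $t$, and $\sum_{t\le T}r_{a,t}^{-3}=o(S_{a,T}^4)$.*

*Proof.* Integrability keeps $\delta_{a,t}$ finite and $q_t(a)$ positive, so only (6) and the Lindeberg condition need attention. The Lindeberg sum splits over actions, because $Z_t$ has at most one nonzero block. Fix $a$ and drop it from the notation.

By (7), the bound in (6) is at most $(P|\rho|+\Delta_T)/b_T^2\to0$.

Put $\rho_t(x)=r_t/q_t(a\mid x)$. By (7) and Assumption 3(i), $\rho_t|g^*|^k\to\rho|g^*|^k$ in $L_1(\mathcal P)$ for $k=1,2$. Thus $\rho_t|g^*|^2$ is uniformly integrable and $\rho_t|g^*|$ is tight. It follows that

$$\tau(L):=\sup_tP\big[\rho_t|g^*|^2\,1_{\{\rho_t|g^*|>L\}}\big]$$

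is finite and decreases to zero as $L\to\infty$. Separating the rounds with $S_Tr_t>L$ from the others, the Lindeberg sum for this action is at most

$$
\sum_{t\le T}\frac{\tau(\epsilon S_Tr_t)}{r_tS_T^2}\le\tau(\epsilon L)+\tau(0)\,\frac{L^2}{S_T^4}\sum_{t\le T}r_t^{-3}.
$$

Let $T\to\infty$ and then $L\to\infty$. $\square$

**Remark 2.** Consider the multi-armed bandit policies of [1, Proposition 4.1] with $\pi_{\min,t}\asymp t^{-\alpha}$. The best arm has $r_{a,t}=1$, and the others have $r_{a,t}=\pi_{\min,t}$. At the best arm, Condition (ii) requires $\alpha<1/3$. The policy conditions of Proposition D.2 hold at all arms for every $\alpha\in(0,1)$.
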